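\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{The Minimax Regret of Incremental Matching\\ with General Types, Unknown Values and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly pairs up $n$ nodes with hidden types, observes a noisy value for each pair, and may re-match only $m$ pairs per round. Regret bounds for this incremental matching problem were known for two types, no noise, $m=2$, and the value functions AND and OR. We allow any compact metric space of types and any unknown Lipschitz value function. For unit noise and every $m$, we show that the minimax regret over $T$ rounds is, up to logarithmic factors,
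\[
\sup_{0<\eps\le 1}\ \eps n\,\min\Big\{T,\ k(\eps)\Big(\frac{1}{\eps^2}+\frac nm\Big)\Big\},
\]
where $k(\eps)$ is the $\eps$-packing number of the type space, capped at $n$. For $k$ types and an arbitrary value function, this is of order $\min\{nT,\ n\sqrt{kT}+kn^2/m\}$. We also settle the original noiseless model with $m=2$ for every type space. There, every Lipschitz function of one-dimensional types can be learned with regret $\tO(n^2)$, as for binary types. Our algorithm runs in polynomial time, needs no balance or separation assumption, and never estimates a type.
\end{abstract}

\noindent A platform that forms teams learns about its members mainly from how their teams perform. Each member works with one partner at a time, and only a few teams can be broken up at once. The platform therefore loses value while it collects evidence about a team, and again while it rearranges the population to try other teams. This paper determines the size of these two losses.

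\section{Introduction}

The incremental matching problem is studied in Chapter~6 of Yi's thesis~\cite{yi}, which is joint work with Vojnovi\'c. Each node has a hidden binary type. The value of a pair is the AND or the OR of its types and is observed exactly. Two pairs may exchange partners in each round. The thesis proves regret bounds of order $n^2$ for greedy Bayes strategies. It proposes three extensions: other domains for the types, noisy observations, and more re-matches per round.

We treat the three extensions together, and we also let the value function be unknown. The answer has a simple interpretation. To come within $\eps$ of the optimum per node, each node must try about $k(\eps)$ partners. Evaluating one partner at noise level $\sigma$ takes $\sigma^2/\eps^2$ rounds, and giving every node a new partner takes $n/m$ rounds. This reasoning gives a lower bound, and it applies even to a node for which all other types are known. Our main result is that the bound can be attained when no type is known.

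There are two obstacles. The first is statistical. Types may be rare or nearly indistinguishable, and the pairs that distinguish them may have low value. Nor can the learner test everyone against a few reference nodes at once, since each node has only one partner. We avoid identifying types. Each pair receives a \emph{random penalty}, and we measure it only to a precision comparable to that penalty. Most pairs then need few observations or none. Since similar nodes are interchangeable, some nearly optimal matching still has a small total penalty.

The second obstacle is the incremental constraint. Inserting a single new pair into a good matching, while keeping the matching good, can require a long chain of re-matches. We show that these chains can be shared among many pairs. The pairs that need measuring can be covered by a \emph{tour} of good matchings that makes few long moves, each followed by many short ones. A greedy rule finds this tour without knowing the types.

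The upper and lower bounds agree up to logarithmic factors for every $m$ when $\sigma\ge1$. They also agree for $m=2$ when there is no noise, and for $m=2$ at every noise level when there are $k$ types. We do not determine the rate for the remaining combinations with $\sigma<1$. Section~\ref{sec:upper} shows that the formula must change for some of them.

\subsection{Related work}

\paragraph{Team formation.} Johari et al.~\cite{johari} introduced learning to match binary types under the weakest link and strongest link functions. Eichhorn et al.~\cite{eichhorn} studied symmetric Boolean functions without the incremental constraint. The closest work to ours is~\cite{yi}, which gives the exact asymptotic regret of its strategy for OR and an upper bound for AND. Those results describe the dependence on the proportion of high types, which a minimax bound does not. All three works assume binary types, a known value function and exact observations.

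\paragraph{Matching bandits.} Without the incremental constraint, general semi-bandit algorithms have regret $\tO(n^{3/2}\sqrt T)$~\cite{kveton}. Sentenac et al.~\cite{sentenac} obtained gap-dependent regret nearly linear in $n$ for rank-one values. Tang et al.~\cite{tang} use matrix completion in an exploration phase for two-sided markets with low-rank values. Bandits with clustered users~\cite{lee,pal} allow many users to choose the same item. None of these results limits the number of re-matches, and Lipschitz value functions need not have low rank.

\paragraph{Techniques.} Our random penalties are inspired by two facts. A random assignment problem has bounded expected cost at every size~\cite{walkup}, and a bandit with many good arms can be solved on a random subset of them~\cite{berry,zhu}. Discretization by packings is standard for Lipschitz bandits~\cite{ksu}, as is phased elimination~\cite{ortner}. Gradual transformation of one matching into another is studied in~\cite{solomon}, and cutting alternating cycles to meet a budget appears in~\cite{berger}. The noise part of our lower bound follows the argument of~\cite{auer}.

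\subsection{Organization of this paper}

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:results} gives the lower bound, followed by the algorithm, its regret bound and three key lemmas. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} lists open questions.

\section{Problem formulation}\label{sec:problem}

Let $V=\{1,\dots,n\}$ with $n$ even. Each node $v$ has a hidden type $\theta_v$ in a compact metric space $(\Theta,\dist)$ of diameter $1$. The \emph{value function} $w:\Theta^2\to[0,1]$ is symmetric and satisfies
\[
|w(x,y)-w(x',y)|\le \dist(x,x').
\]
The pair $e=\{u,v\}$ has value $W_e=w(\theta_u,\theta_v)$. By \emph{$k$ types} we mean that $\Theta$ consists of $k$ points at mutual distance $1$. In that case every symmetric $w$ with values in $[0,1]$ is allowed.

In round $t=1,\dots,T$, the learner chooses a perfect matching $M_t$ of $V$. For $t\ge2$ it must respect the \emph{incremental constraint}
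\[
|M_t\setminus M_{t-1}|\le m,\qquad\text{where } 2\le m\le n/2 .
\]
For each $e\in M_t$ it observes $W_e$ plus independent centered $\sigma$-sub-Gaussian noise. The model of~\cite{yi} has $m=2$ and $\sigma=0$. The case $m=n/2$ is unconstrained, and $\sigma=1$ covers Bernoulli outcomes.

For a function $f$ on pairs, write $f(M)=\sum_{e\in M}f_e$. For a set $X\subseteq V$ of even size, let $\OPT(X)$ be the largest value of a perfect matching of $X$. The \emph{gap} of a perfect matching $M$ and the \emph{regret} are
\[
g(M)=\OPT(V)-W(M),\qquad \mathsf R(T)=\E\sum_{t=1}^T g(M_t).
\]

Let $k(\eps)$ be the smaller of $n$ and the largest number of points of $\Theta$ at mutual distance at least $\eps$. Thus $k(\eps)\ge2$ for $\eps\le1$. The learner knows $n,m,T,\sigma$ and $k(\cdot)$. It knows neither $w$ nor the types. Define
\begin{equation}\label{eq:Psi}
\Psi=\sup_{0<\eps\le1}\ \eps n\,\min\Big\{T,\ k(\eps)\Big(\frac{\sigma^2}{\eps^2}+\frac nm\Big)\Big\}.
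\end{equation}
We put $L=\log_2(2nT)$. The notation $\tO$ hides an absolute constant times a fixed power of $L$. A number is \emph{dyadic} if it is an integer power of two.

\section{Algorithms and regret bounds}\label{sec:results}

\subsection{Regret lower bound}

The lower bound holds for Bayesian regret, with a known value function and a known prior.

\begin{theorem}\label{thm:lower}
Let $n\ge16$, and let the noise be Gaussian with variance $\sigma^2\ge0$. For all $\Theta$, $m$ and $T$, there are a value function and a prior with independent, identically distributed types under which every algorithm has expected regret $\Omega(\Psi)$.
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. Up to a factor of two, $\Psi$ is the sum of a noise cost and a re-matching cost, obtained by keeping one of the two summands in~\eqref{eq:Psi}. Table~\ref{tab:rates} evaluates them.

\begin{table}[ht]
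\centering
\caption{The order of the two parts of $\Psi$ for $T\ge n/m$. Each entry is capped at $nT$. Cubes carry the maximum norm, and $d$ is fixed.}\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Type space & Noise cost & Re-matching cost\\
\midrule
$k\le n$ types & $\sigma n\sqrt{kT}$ & $kn^2/m$\\[2pt]
$[0,1]$ & $n\min\{(\sigma T)^{2/3},\ \sigma\sqrt{nT}\}$ & $n^2/m$\\[2pt]
$[0,1]^d$ & $n\min\{\sigma^{\frac2{d+2}}T^{\frac{d+1}{d+2}},\ \sigma\sqrt{nT}\}$ & $(n^2/m)\min\{n,\,mT/n\}^{1-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The {\sc Penalize-and-Tour} algorithm}

Let $\eps_*$ be the smallest dyadic number greater than $\Psi/(nT)$. Since $\Psi\ge n$, we have $\eps_*>1/T$. If $\eps_*>1/2$, any fixed matching has regret at most $\Psi$, so we assume $\eps_*\le1/2$. The algorithm has one \emph{phase} for each $\eps=1/2,1/4,\dots,\eps_*$.

\paragraph{Penalties.} Each pair receives an independent uniform label $\tau_e\in[0,1]$. For dyadic $\eps\le c\le1/2$, put
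\[
p_\eps(c)=\frac{60L\,c\,k(c)}{\eps n},\qquad
\bar p_\eps(c)=\min\Big\{1,\ \max_{\eps\le c'\le c,\ c'\text{ dyadic}}p_\eps(c')\Big\}.
\]
The \emph{target penalty} $\pi_\eps(e)$ is the smallest dyadic $c\in[\eps,1/2]$ with $\tau_e\le p_\eps(c)$. It equals $1$ if there is no such $c$. Hence $\pi_1\equiv1$ and $\pi_\eps\le\pi_{2\eps}$. Also, $\pi_\eps(e)\le c$ exactly when $\tau_e\le\bar p_\eps(c)$.

During phase $\eps$, the current penalty $\phi$ decreases from $\pi_{2\eps}$ to $\pi_\eps$. It does so in \emph{steps}, each of which at most halves it.

\paragraph{Measurements.} For each pair the algorithm stores a lower estimate $\ell_e$ and a dyadic width $\rho_e$. To \emph{measure} a matching at precision $c$, it plays the matching for $\max\{1,\lceil96\sigma^2L/c^2\rceil\}$ rounds. It then updates each pair of the matching that has $\rho_e>c$. The new width is $c$. The new $\ell_e$ is the mean of these observations minus $c/4$, rounded down to a multiple of $c/2$ and clipped to $[0,1]$. The algorithm \emph{walks} from one matching to the next as in Lemma~\ref{lem:walk} below.

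\begin{algorithm}[ht]
\caption{\sc Penalize-and-Tour}\label{alg:main}
\SetKwInOut{Init}{Initialization}
\Init{draw the labels; set $\ell_e=0$ and $\rho_e=\phi_e=1$ for all pairs $e$.}
\For{each phase $\eps=1/2,1/4,\dots,\eps_*$}{
 $\Delta\gets6L\eps n$\;
 \For{each of $\log_2(1/\eps)$ steps}{
  fix, for this step, $f=\ell-\phi$ and the score $S(M)=\max_{M'}f(M')-f(M)$\;
  $\phi'\gets\max\{\pi_\eps,\phi/2\}$\;
  \For{$\gamma=\Delta,2\Delta,4\Delta,\dots$, ending with the first value that is at least $128$}{
   \For{each dyadic $c$ with $\eps\le c\le\min\{1/2,12\gamma\}$}{
    $U\gets\{e:\phi'_e\le c\}$, \ $\cB\gets\{M:S(M)\le\gamma\}$, \ $\cA\gets\{M:S(M)\le600\gamma\}$\;
    $\nu\gets\lceil\gamma/(256L^2c)\rceil$, \ $R\gets\lceil4\bar p_\eps(c)n/k(c)+10L\rceil$\;
    walk to each matching in {\sc Tour}$(U,\cB,\cA,\nu,R)$ and measure it at precision $c$\;
   }
  }
  $\phi\gets\phi'$\;
 }
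}
walk to a maximizer $\widehat M$ of $\ell-\phi$ and keep it\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{{\sc Tour}$(U,\cB,\cA,\nu,R)$}\label{alg:tour}
\While{$U\ne\emptyset$}{
 greedily choose a maximal family of disjoint sets $F_1,\dots,F_s\subseteq U$, each consisting of $\nu$ pairs of some matching $B_i\in\cB$\;
 $U\gets F_1\cup\dots\cup F_s$, discarding the other pairs\;
 \While{$|U|>s\nu/2$}{
  for each $i$, choose in turn $R$ matchings $M\in\cA$ with $|M\setminus B_i|\le3\nu$, each covering as many further pairs of $U$ as possible\;
  take the $i$ whose $R$ matchings cover the most pairs of $U$\;
  append these matchings to the output list and remove their pairs from $U$\;
 }
}
\end{algorithm}

In Algorithms~\ref{alg:main} and~\ref{alg:tour}, all matchings are perfect. The procedure {\sc Tour} only computes a list and uses no rounds. Play stops after round $T$.

When $\sigma=0$ we make one change. If the next phase would have $\Delta<1$, the algorithm skips the remaining phases and walks to $\widehat M$. It observes every pair by making one exchange of partners and undoing it. It then walks to an optimal matching.

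\subsection{Regret upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma\ge1$, with any $m$ and any $\Theta$;
\item[(b)] $m=2$ and $\sigma=0$, with any $\Theta$;
\item[(c)] $m=2$ and there are $k$ types, with any $\sigma\ge0$.
\end{enumerate}
Then, for every value function and every assignment of types, {\sc Penalize-and-Tour} satisfies
\[
\mathsf R(T)=\tO(\Psi).
\]
It can be implemented in randomized time polynomial in $n$ and $T$.
\end{theorem}

With Theorem~\ref{thm:lower}, this determines the minimax regret in each case up to logarithmic factors. In the model of~\cite{yi}, the minimax regret for $T\ge n^2$ is $kn^2$ for $k$ types and $n^{3-1/d}$ for types in $[0,1]^d$, up to these factors. The case $d=1$ includes the functions $\min$ and $\max$, which extend AND and OR to continuous skill levels.

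The proof is in Section~\ref{sec:proofupper}. It uses three lemmas. The first says that the penalties cost little, on every set of nodes at once.

\begin{lemma}\label{lem:penalty}
With probability at least $1-e^{-L}$, the following holds for every dyadic $\eps\in[1/T,1]$ and every $X\subseteq V$ of even size. Some perfect matching $N$ of $X$ satisfies
\[
W(N)-\pi_\eps(N)\ge\OPT(X)-3L\eps n .
\]
\end{lemma}

The second lemma bounds the cost of moving between two good matchings.

\begin{lemma}\label{lem:walk}
Without knowing $W$, the learner can move from a perfect matching $M$ to a perfect matching $M'$ through at most $2|M'\setminus M|/m$ intermediate matchings. Each has gap at most $g(M)+g(M')+4$.
\end{lemma}

The third lemma bounds the size of a tour. Given a partition of $V$ into classes, the \emph{kind} of a pair is the unordered pair of its nodes' classes. The \emph{pattern} of a set of pairs records how many it has of each kind. The \emph{length} of a list of matchings is the sum of $|M'\setminus M|$ over consecutive entries $M,M'$, plus $n/2$ for the first entry.

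\begin{lemma}\label{lem:tour}
Let $\cB\subseteq\cA$ and $R=\lceil4pn/k+10L\rceil$. Suppose that $V$ has a partition into at most $k$ classes such that:
\begin{enumerate}
\item[(i)] each node is joined by $U$ to at most $2p|C|+5L$ nodes of each class $C$;
\item[(ii)] if $M\in\cB$, $F\subseteq M$, $|F|\le\nu$, and $F'\subseteq U$ is a partial matching with the pattern of $F$, then some $M'\in\cA$ contains $F'$ and has $|M'\setminus M|\le3\nu$.
\end{enumerate}
Then {\sc Tour} returns $\tO((pn^2+kn)/\nu)$ matchings from $\cA$, in a list of length $\tO(pn^2+kn^2/\nu)$. Every $M\in\cB$ has at most $2L(\nu-1)$ pairs of the input set $U$ that occur in no listed matching.
\end{lemma}

\paragraph{Proof sketch.} We maintain that the total width of every matching is controlled by its gap plus its penalty. Matchings of small score are then safe to play. Replacing a few pairs by pairs of the same kinds changes the value little, and Lemma~\ref{lem:penalty} re-matches the displaced nodes at a small penalty. This gives condition (ii). The resulting tours reduce the widths enough to halve the penalties. Each tour costs $\tO(\sigma^2k(\eps)n/\eps)$ for averaging out noise. In a phase with $\Delta\ge1$, it costs $\tO(\max_{c\ge\eps}c\,k(c)n^2/m)$ for walking. These are the two terms of $\Psi$.

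\paragraph{Some restriction on $\sigma$ and $m$ is necessary.} Let $\sigma=0$ and $m=n/2$, with $n$ divisible by four. Split $V$ into two known halves. Pairs inside a half have value $1/2$. Pairs across the halves have value $3/8$, except for one uniformly random pair of value $1$. There are four types, so $\Psi=O(n)$.

A matching with $j$ cross pairs that misses the special pair has gap $(3+j)/8$. With probability at least $1/2$, the special pair is not among the first $n^2/8$ cross pairs tried. The regret is therefore $\Omega(\min\{T,n^2\})$, which can greatly exceed $\Psi$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Fix an $\eps$ that attains at least half the supremum in~\eqref{eq:Psi}. Let $k=\min\{k(\eps),\lfloor n/8\rfloor\}$, so that $k\ge\max\{2,k(\eps)/16\}$. Choose $z_1,\dots,z_k$ at mutual distance at least $\eps$, and put
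\[
w(x,y)=\max_{i\le k}\big(\eps-\max\{\dist(x,z_i),\dist(y,z_i)\}\big)_+ .
\]
This is a value function, and $w(z_i,z_j)=\eps\mathbf 1\{i=j\}$. Draw the types independently and uniformly from $z_1,\dots,z_k$. For every draw,
\[
\OPT(V)\ge\eps(n-k)/2\ge7\eps n/16 .
\]

Call a node \emph{satisfied} in a round if its partner has its type. Suppose that the expected fraction of satisfied nodes, averaged over the first $t_0\le T$ rounds, is at most $3/4$. The expected reward in those rounds is then at most $3\eps nt_0/8$, so the regret is at least $\eps nt_0/16$. We verify this for two ranges of $t_0$.

Fix a node $u$ and condition on all other types. The \emph{null run} is the run in which every pair containing $u$ has mean zero.

\paragraph{Re-matching.} Couple the real and null runs by using the same noise and internal randomness. Their matchings agree up to and including the first round in which $u$ is satisfied. The null run does not depend on $\theta_u$. Hence, with $j=\lfloor k/2\rfloor\ge k/3$, the probability that one of the first $j$ partners of $u$ has its type is at most $j/k\le1/2$.

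Otherwise $u$ can be satisfied only after changing partner at least $j$ times. By round $t$, at most $2m(t-1)/j$ nodes have done so. This is at most $n/4$ when $t-1\le kn/(24m)$. So the condition holds for $t_0\le1+kn/(24m)$.

\paragraph{Noise.} Let $\sigma>0$. Let $N_i$ count the rounds up to $t_0$ in which the partner of $u$ has type $z_i$. Write $\E_0$ for expectation in the null run and $\E_i$ for expectation when $\theta_u=z_i$. The relative entropy of the null history with respect to the latter is $\eps^2\E_0N_i/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
\[
\frac1k\sum_i\E_iN_i\le\frac{t_0}k+\frac{t_0\eps}{2\sigma}\sqrt{\frac{t_0}k}\le\frac34t_0
\qquad\text{if } t_0\le\frac{k\sigma^2}{4\eps^2}.
\]
Taking the largest integer $t_0\le T$ in either range gives regret $\Omega(\Psi)$. \qed

\subsection{Proof of Lemma~\ref{lem:penalty}}

\paragraph{Classes.} For each dyadic $c\le1$, fix a maximal subset of $\{\theta_v:v\in V\}$ with mutual distances at least $c$. Assign each node to a point of this subset within distance $c$. This partitions $V$ into at most $k(c)$ \emph{$c$-classes}, independently of the labels. Let $W^c$ be the pair values obtained by replacing each type with its assigned point. Then $W^c_e$ depends only on the kind of $e$, and
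\begin{equation}\label{eq:round}
|W_e-W^c_e|\le2c .
\end{equation}

\paragraph{Few kinds suffice.} We claim that every set of even size has a $W^c$-optimal perfect matching that uses at most $3k(c)$ kinds. Among the optimal patterns, take one with the largest sum of squared counts. Consider the graph on the classes whose edges are the used kinds with two different classes.

Suppose that this graph has an even cycle. Adding $+1$ and $-1$ alternately around it, in either order, gives two feasible patterns whose average is the chosen one. Both are optimal, and one has a larger sum of squares, which is a contradiction.

Every graph has a bipartite subgraph with at least half its edges, and here that subgraph must be a forest. So the graph has at most $2k(c)$ edges. At most $k(c)$ further kinds lie within a class. This proves the claim.

\paragraph{Small labels.} With probability at least $1-e^{-L}$, any two disjoint sets of the same size $s\ge1$ are joined by a pair with label at most $5L/s$. Indeed, the failure probability is at most $\sum_{s\ge1}n^{2s}e^{-5Ls}\le e^{-L}$. Assume this event.

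\paragraph{Construction.} We process $c=\eps,2\eps,\dots,1/2$. Before stage $c$, the set $X_c$ of unmatched nodes satisfies $|X_c|\le\eps n/c$. Initially $X_\eps=X$.

Take a $W^c$-optimal perfect matching of $X_c$ with at most $3k(c)$ kinds. The pairs of one kind define a \emph{block}, consisting of two disjoint sets of equal size, each inside one class. In each block, greedily match the two sides by pairs with label at most $p_\eps(c)$, and add these pairs to $N$. At most $5L/p_\eps(c)$ nodes remain on each side. Hence the remaining set satisfies
\[
|X_{2c}|\le\frac{30Lk(c)}{p_\eps(c)}=\frac{\eps n}{2c}.
\]

Completing each block arbitrarily would restore the optimal pattern. By~\eqref{eq:round}, the value of the added pairs plus $\OPT(X_{2c})$ is therefore at least $\OPT(X_c)-2\eps n$. Each added pair has penalty at most $c$, so their total penalty is at most $\eps n/2$.

Finally, match the at most $\eps n$ nodes of $X_1$ optimally, at penalty at most $\eps n/2$. There are at most $L$ stages, so loss and penalty together are at most $3L\eps n$. \qed

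\subsection{Proof of Lemma~\ref{lem:walk}}\label{sec:segments}

Traverse the alternating cycles of $M\triangle M'$ one after another. This lists the pairs $a_i=\{u_i,v_i\}$ of $M\setminus M'$ and the pairs $b_i$ of $M'\setminus M$, for $1\le i\le s$. Here $b_i=\{v_i,u_{i+1}\}$, except that the last pair of a cycle returns to the first node of that cycle.

For an interval $I\subseteq\{1,\dots,s\}$, define a perfect matching $M_I$ as follows. Whenever $I$ meets a cycle in the indices $i,\dots,j$, replace $a_i,\dots,a_j$ in $M$ by $b_i,\dots,b_{j-1}$ and $\{v_j,u_i\}$. At most two cycles are only partly covered by $I$. So $M_I$ contains $M\cap M'$ and all but at most two of the pairs $b_i$ with $i\in I$. If $f$ takes values in an interval of length $r$, then
\begin{equation}\label{eq:segment}
\Big|f(M)-f(M_I)-\sum_{i\in I}(f_{a_i}-f_{b_i})\Big|\le2r .
\end{equation}

The walk plays $M_{\{1,\dots,i\}}$ for the positive multiples $i<s$ of $m-1$, and then plays $M'$. Each move creates at most $m$ pairs. There are at most $s/(m-1)\le2s/m$ intermediate matchings.

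For $I=\{1,\dots,i\}$, the complement $I^c$ is also an interval. By~\eqref{eq:segment},
\[
W(M_I)+W(M_{I^c})\ge W(M)+W(M')-4 .
\]
Since $W(M_{I^c})\le\OPT(V)$, the bound on the gap follows. \qed

\subsection{Proof of Lemma~\ref{lem:tour}}

Each iteration of the outer loop at least halves $|U|$, so there are at most $2L$ iterations. By maximality, the set discarded in one iteration meets each $M\in\cB$ in at most $\nu-1$ pairs. This proves the last assertion. If $\nu>n/2$, the list is empty, so assume $\nu\le n/2$.

Call an iteration of the inner loop a \emph{visit}. We show that each visit covers at least a fraction $\nu/(72kn)$ of the current set $U$. For a class $C$ and a kind $K=\{C,C'\}$, put
\[
D_C=2p|C|+5L,\qquad t_K=|C|D_{C'}+|C'|D_C .
\]
Then $\sum_Kt_K\le4pn^2+10Lkn\le Rkn$. Let $x_{iK}$ be the number of pairs of kind $K$ in $F_i\cap U$. Thus $y_K=\sum_ix_{iK}$ is the number of pairs of kind $K$ in $U$. By (i), $y_K\le t_K$.

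\paragraph{One random matching near $B_i$.} Independently, each member of $F_i\cap U$ makes at most one proposal. A member of kind $K$ proposes each pair of kind $K$ in $U$ with probability $1/(4t_K)$. Keep the proposals that share no node with any other proposal. They form a partial matching with the pattern of a subset of $F_i$. By (ii), they lie in some $M\in\cA$ with $|M\setminus B_i|\le3\nu$.

Fix a node $u$ in a class $C$. By (i), a member of kind $K=\{C,C'\}$ proposes a pair containing $u$ with probability at most $D_{C'}/(4t_K)\le1/(4|C|)$. At most $|C|$ members have a node in $C$, because $F_i$ is a matching. So some proposal contains $u$ with probability at most $1/4$.

It follows that any given proposal is kept with conditional probability at least $1/2$. A pair is kept for at most one proposer. Hence each pair of kind $K$ in $U$ is covered with probability at least $x_{iK}/(8t_K)$.

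\paragraph{Averaging over $i$.} Repeat this construction independently $R$ times. Put
\[
z_K=\min\{|C|,|C'|\}+8t_K/R,\qquad\text{so that}\qquad \sum_Kz_K\le9kn .
\]
Since $x_{iK}\le\min\{|C|,|C'|\}$, a pair of kind $K$ is now covered with probability at least
\[
\frac12\min\Big\{1,\frac{Rx_{iK}}{8t_K}\Big\}\ge\frac{x_{iK}}{2z_K}.
\]
Sum the expected number of covered pairs over $i$. By the Cauchy--Schwarz inequality, the sum is at least
\[
\sum_K\frac{y_K^2}{2z_K}\ge\frac{|U|^2}{18kn}.
\]
Since $s\nu<2|U|$, some index $i$ has $R$ permitted matchings that cover at least $|U|\nu/(36kn)$ pairs. Choosing $R$ sets greedily covers at least a fraction $1-1/e>1/2$ of what the best $R$ sets cover~\cite{nwf}. This proves the claim about a visit.

There are therefore $O(Lkn/\nu)$ visits. Each adds $R$ matchings to the list and at most $n/2+6\nu R$ to its length. Both bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

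\paragraph{The good event.} We assume the conclusion of Lemma~\ref{lem:penalty} and two further events.

The first is that, for every phase $\eps$ and every dyadic $c\in[\eps,1/2]$, each node is joined to at most $2\bar p_\eps(c)|C|+5L$ nodes of each $c$-class $C$ by pairs with label at most $\bar p_\eps(c)$. A binomial variable with mean $\mu$ exceeds $2\mu+5L$ with probability at most $e^{-5L}$, and there are at most $L^2n^2$ conditions. This event gives condition (i) of Lemma~\ref{lem:tour} in every call, with $p=\bar p_\eps(c)$ and $k=k(c)$.

The second is that every mean computed at precision $c$ is within $c/4$ of the true value. Each of the at most $nT/2$ means fails with probability at most $2e^{-3L}$. On this event,
\[
\ell_e\le W_e\le\ell_e+\rho_e\qquad\text{at all times.}
\]

The total failure probability is at most $3e^{-L}$, which contributes $O(1)$ to the regret. The rest of the argument is deterministic.

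\paragraph{The invariant.} Define the \emph{penalized gap} $H(M)=g(M)+\phi(M)$. We claim that, at the start of every step,
\begin{equation}\label{eq:inv}
\rho(M)\le2H(M)+2\Delta\qquad\text{for every perfect matching }M .
\end{equation}
Initially this holds because $\rho=\phi$. Assume it at the start of a step of phase $\eps$.

Since $\phi\le\pi_{2\eps}$ and $\Delta=3L(2\eps)n$, Lemma~\ref{lem:penalty} gives every set $X$ of even size a perfect matching $N$ with
\begin{equation}\label{eq:repair}
W(N)-\phi(N)\ge\OPT(X)-\Delta .
\end{equation}
In particular, $\min_MH(M)\le\Delta$. For $f=\ell-\phi$, the invariant gives
\[
H(M)\le\OPT(V)-f(M)\le H(M)+\rho(M)\le3H(M)+2\Delta .
\]
Thus $0\le\OPT(V)-\max_Mf(M)\le5\Delta$, and
\begin{equation}\label{eq:score}
H(M)-5\Delta\le S(M)\le3H(M)+2\Delta .
\end{equation}
In a call with parameters $\gamma$ and $c$, the matchings in $\cB$ therefore have $H(M)\le6\gamma$. Those in $\cA$ have gap at most $605\gamma$.

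\paragraph{Condition (ii).} Use the $c$-classes, and let $M,F,F'$ be as in (ii). Let $Y$ be the set of nodes of $F\cup F'$. Since the patterns agree, some class-preserving permutation of $V$ maps $F$ to $F'$ and fixes every node outside $Y$.

At most $3\nu$ pairs of $M$ meet $Y$. Let $X$ be the set of their nodes. The permutation maps these pairs to a perfect matching of $X$ that contains $F'$ and has the same $W^c$-value. By~\eqref{eq:round}, it loses at most $12c\nu$ in true value.

Keep $F'$, re-match the other nodes of $X$ according to~\eqref{eq:repair}, and leave $M$ unchanged outside $X$. The resulting matching $M'$ has $|M'\setminus M|\le3\nu$. On $F'$ we have $\phi\le2\phi'\le2c$. Also $c\nu\le\gamma+c\le13\gamma$. Hence
\[
H(M')\le H(M)+12c\nu+2c\nu+\Delta\le189\gamma .
\]
By~\eqref{eq:score}, $S(M')\le600\gamma$. So Lemma~\ref{lem:tour} applies to every call in the step.

\paragraph{Widths of matchings with small score.} Let $\rho'$ denote the widths at the end of the step. Define the \emph{excess} $\chi_e=\rho'_e\mathbf 1\{\rho'_e>\phi'_e\}$. We show that, for each $\gamma$ used in the step,
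\begin{equation}\label{eq:small}
S(M)\le\gamma\quad\Longrightarrow\quad\chi(M)\le\gamma/64 .
\end{equation}

Let $\bar c$ be the largest precision used with this $\gamma$. If $\bar c=1/2$, all widths are at most $2\bar c$. Otherwise $\bar c>6\gamma\ge\phi(M)$. In the call with $\bar c$ we then have $M\subseteq U$ and $\nu=1$, so every pair of $M$ is measured. Again all widths on $M$ are at most $2\bar c$.

Now take $e\in M$ with $\chi_e>0$, and put $c=\rho'_e/2$. Widths and penalties are dyadic, so $\eps\le\phi'_e\le c\le\bar c$. Thus $e$ belonged to $U$ in the call with $\gamma$ and $c$, and was not measured in that call. By Lemma~\ref{lem:tour}, there are at most $2L(\nu-1)\le\gamma/(128Lc)$ such pairs in $M$. Each has excess $2c$, and there are at most $L$ values of $c$. This proves~\eqref{eq:small}.

\paragraph{Widths of all matchings.} Let $\bar\gamma\ge128$ be the largest value of $\gamma$. If $S(M)\le\bar\gamma$, apply~\eqref{eq:small} with the smallest $\gamma\ge S(M)$. This gives $\chi(M)\le(2S(M)+\Delta)/64$.

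If $S(M)>\bar\gamma$, use the construction of Section~\ref{sec:segments}, starting at a maximizer of $f$ and ending at $M$. The numbers $\delta_i=f_{a_i}-f_{b_i}$ lie in $[-2,2]$ and sum to $S(M)$. By~\eqref{eq:segment}, every interval $I$ satisfies
\[
0\le S(M_I)\le\sum_{i\in I}\delta_i+4 .
\]

Scan the indices, and close an interval as soon as its sum reaches $\bar\gamma/2$. Every resulting interval has $S(M_I)\le\bar\gamma/2+6\le\bar\gamma$. All but the last have sum at least $\bar\gamma/2$, and the last has sum at least $-4$. So the number of intervals is at most
\[
2(S(M)+4)/\bar\gamma+1\le4S(M)/\bar\gamma .
\]
The matchings $M_I$ together contain all of $M$, apart from at most two pairs per interval. Since $\chi_e\le1$, inequality~\eqref{eq:small} gives
\[
\chi(M)\le\frac{4S(M)}{\bar\gamma}\Big(\frac{\bar\gamma}{64}+2\Big)\le\frac{S(M)}8 .
\]

In both cases, $\chi(M)\le S(M)/8+\Delta/64$. Let $H'=g+\phi'$, so that $H\le2H'$. By~\eqref{eq:score},
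\[
\rho'(M)\le\phi'(M)+\chi(M)\le H'(M)+\frac{6H'(M)+2\Delta}8+\frac\Delta{64}\le2H'(M)+\Delta .
\]
This gives~\eqref{eq:inv} for the next step, even if a new phase halves $\Delta$.

\paragraph{Regret while measuring.} If $\eps_*\le c\le1$, then $cnT>\Psi$. The definition of $\Psi$ therefore forces
\begin{equation}\label{eq:budget}
\frac{\sigma^2k(c)n}c+\frac{c\,k(c)n^2}m\le\Psi\qquad(\eps_*\le c\le1).
\end{equation}
In particular, $n^2\le\Psi$ when $m=2$. There are $O(L^4)$ calls to {\sc Tour}, so it suffices to bound the regret of each by $\tO(\Psi)$. Fix a call and write $p=\bar p_\eps(c)$.

Each listed matching has gap $O(\gamma)$ and is played for $\tO(1+\sigma^2/c^2)$ rounds. Also $\gamma/\nu\le256L^2c$. By Lemma~\ref{lem:tour}, measuring costs
\[
\tO\Big(\big(pn^2+k(c)n\big)\Big(c+\frac{\sigma^2}c\Big)\Big).
\]
Since $k(\cdot)$ is non-increasing, $p\le60Lck(\eps)/(\eps n)$. The part containing $\sigma^2/c$ is thus $\tO(\sigma^2k(\eps)n/\eps)$, which is $\tO(\Psi)$ by~\eqref{eq:budget}. In case (a), the other part is no larger. In cases (b) and (c), it is $\tO(n^2)=\tO(\Psi)$.

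\paragraph{Regret while walking.} Every matching listed in this phase or the previous one has gap $O(\Delta+1)$. By Lemmas~\ref{lem:walk} and~\ref{lem:tour}, walking costs
\[
\tO\Big(\frac{\Delta+1}m\Big(pn^2+\frac{k(c)n^2}\nu\Big)\Big).
\]
We have $\Delta p=\tO(\max_{\eps\le c'\le c}c'k(c'))$, with $c'$ dyadic, and $\Delta/\nu=\tO(c)$. If $\Delta\ge1$, the cost is therefore $\tO(\Psi)$ by~\eqref{eq:budget}.

If $\Delta<1$, the cost is $\tO(k(\eps)n^2/m)$. In case (a), we have $n<1/\eps$, so this is $\tO(\sigma^2k(\eps)n/\eps)=\tO(\Psi)$. In case (c), we have $k(\eps)=k(1)$, and~\eqref{eq:budget} applies with $c=1$. In case (b), no such phase is run.

\paragraph{After the last phase.} Inequalities~\eqref{eq:inv} and~\eqref{eq:repair} still hold, and hence so does~\eqref{eq:score}. It gives $g(\widehat M)\le5\Delta$. If the last phase is $\eps_*$, then $T\Delta\le12L\Psi$. The final walk and the remaining rounds cost $O(T\Delta+n)=\tO(\Psi)$.

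If phases were skipped in case (b), then $\Delta<2$ and $g(\widehat M)\le10$. Observing all pairs and walking to an optimal matching takes $O(n^2)$ rounds, each of gap $O(1)$. This costs $O(\Psi)$, and no further regret is incurred.

\paragraph{Running time.} Each visit removes at least one pair from $U$, since $B_i$ itself is a permitted choice. So the algorithm makes polynomially many searches for matchings. Each search constrains or maximizes at most three additive quantities: $f(M)$, the number of pairs in a given set, and $|M\setminus B_i|$.

The entries of $f$ are multiples of $\eps/2\ge1/(2T)$ in $[-1,1]$. Hence the three quantities can be encoded in one integer weight bounded by a polynomial in $n$ and $T$. For polynomially bounded integer weights, a perfect matching of any prescribed total weight can be found, if one exists, in randomized polynomial time~\cite{mvv,cgm}. We try all totals, and repeat each search until the overall failure probability is at most $1/(nT)$. This adds $O(1)$ to the regret. \qed

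\section{Conclusions}\label{sec:conclusions}

In the cases of Theorem~\ref{thm:upper}, the packing numbers of the type space determine the minimax regret of incremental matching up to logarithmic factors. The cost of noise and the cost of re-matching add. In the worst case, knowing the value function and the distribution of types saves at most logarithmic factors.

Three questions remain. The first is the rate for $\sigma<1$ outside cases (b) and (c), where the search for rare valuable pairs can contribute a third term. The second is whether a simpler algorithm attains these rates, since ours has large logarithmic factors and relies on exact-weight matching. The third is the corresponding rate for teams of more than two members.

\end{document}
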